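# Positive rates with unknown dictionaries over synchronization channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider channels that replace each input symbol independently by a random word whose length has an exponential tail. We assume that the matrix of expected output letter counts has linearly independent rows. This allows deletions, insertions, duplications and substitutions of any intensity. We show that for every $\alpha>0$ there is a positive rate that is achievable inside every dictionary of $e^{\alpha n}$ words. The decoder knows the channel and a shared random key, but does not know the dictionary. As a consequence, a linear number of bits can be embedded in the output of any source of linear entropy without changing its law, and can be recovered after the channel in polynomial time. The rank assumption cannot be dropped. The rates we obtain are not explicit.

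**Key words:** Positive rates, unknown dictionaries, synchronization errors, watermarking.

**AMS Subject Classification:** 94A24, 94A40, 94B50.

## 1 Introduction

Ganesan [12] asked which rates are achievable when the codewords must be taken from an arbitrary predetermined dictionary. He gave lower bounds for channels with substitutions and erasures. For discrete memoryless channels, the question is closely tied to the local converse of Ahlswede and Dueck [1] and to the theory of image sizes [8]. All these arguments compare the input and the output position by position.

No such comparison is available for the synchronization channels of Dobrushin [10]. A Gilbert–Varshamov argument in the edit metric still works when the noise is small relative to the rate of the dictionary. For large noise, even uniformly random codes are hard to analyse. Pernice, Isik and Weissman [18] conjectured that they achieve a positive rate at every deletion probability below one, and Jeong and Pernice [14] proved this recently.

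A stronger form of the question arises in the watermarking of generated text. There the dictionary consists of the likely outputs of a source, and the receiver does not know it [15, 7]. The scheme of [6] tolerates a fraction $\tilde\Omega(\alpha^7)$ of adversarial edits at entropy $\alpha$ per symbol, and is undetectable under a computational assumption.

In this paper we show that for random errors, no relation between the noise level and the size of the dictionary is needed. Under a rank condition on the channel, every exponentially large dictionary supports a positive rate, and one keyed decoder serves for all of them. The condition holds for a generic synchronization channel with at least as many output letters as input letters.

The proof uses an induction over growing scales. Burudgunte, Valiant and Wang [4] use such an induction to distinguish two words from quasipolynomially many deletion traces. We have only one channel output, and we use the entropy of the dictionary to gain at each scale. Unbiased estimates of generating functions go back to [9, 17]. The passage from subsequences to subwords by analytic continuation follows [5].

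Section 2 describes the model and states Theorems 1 and 2. In Section 3 we construct statistics of the input that separate the words of a dictionary. In Section 4 we estimate these statistics from the channel output, and in Section 5 we prove the two theorems.

## 2 Synchronization channels

Let $\mathcal X$ and $\mathcal Y$ be finite alphabets with $\#\mathcal X\ge2$. For each $a\in\mathcal X$, let $\mu_a$ be a probability distribution on the set $\mathcal Y^*$ of finite words, including the empty word. On input $x=x_1\cdots x_n$, the output $Y(x)$ is the concatenation of independent words with laws $\mu_{x_1},\dots,\mu_{x_n}$. The boundaries between these words are not visible.

Let $m(a,b)$ be the expected number of occurrences of the letter $b$ in a word with law $\mu_a$. We call the channel *regular* if
$$\sum_y\mu_a(y)e^{c|y|}<\infty\ \text{ for some $c>0$ and all $a$,}\quad\text{and the rows of $m$ are linearly independent.}\tag{2.1}$$
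Logarithms are natural.

### Dictionaries

A dictionary is a set $\mathcal D\subseteq\mathcal X^n$. A *keyed decoder* is a family of maps $g_\omega:\mathcal Y^*\to\{1,\dots,M\}$ indexed by a binary string $\omega$, called the key. For a code $\mathcal C=(x^1,\dots,x^M)$ put
$$q(\mathcal C,g_\omega):=\max_j\mathbb P\big(g_\omega(Y(x^j))\ne j\big).$$

**Theorem 1.** *For every regular channel and every $\alpha>0$ there is $R>0$ with the following property. For all large $n$ there is a keyed decoder, with $M=\lceil e^{Rn}\rceil$ messages and a key of $O(n)$ bits, such that for every dictionary with $\#\mathcal D\ge e^{\alpha n}$ and all but a fraction $e^{-Rn}$ of the keys $\omega$, there is a code $\mathcal C\subseteq\mathcal D$ with $q(\mathcal C,g_\omega)\le e^{-Rn}$.*

Fixing one good key shows that every such dictionary contains a reliable code of rate $R$ in the sense of [12]. For a decoder that does not know $\mathcal D$, a key is necessary. Indeed, for any fixed decoder there is a message to which at least half of all words are not reliably decoded, and these words form a dictionary.

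The next result replaces the dictionary by a source, that is, an arbitrary distribution $\Lambda$ on $\mathcal X^n$. The encoder may query the conditional law of the next symbol given any prefix. The answers are rationals of polynomial length.

**Theorem 2.** *For every regular channel and every $\alpha>0$ there are $R>0$, a randomized encoder running in expected polynomial time, and a polynomial-time decoder with no access to the source. They share a uniform key of $O(n)$ bits. For all large $n$, every source $\Lambda$ and each of $\lceil e^{Rn}\rceil$ messages, the encoded word $X$ has law exactly $\Lambda$ when averaged over the key, and*
$$\mathbb P\big(\Lambda(X)\le e^{-\alpha n}\text{ and the message is not recovered from }Y(X)\big)\le 1/n.$$

The key is used for one transmission. If $\Lambda$ is uniform, Fano's inequality gives $I(X;Y(X))=\Omega(n)$. Thus the positivity theorem of [14] extends to all regular channels, though without its explicit bound.

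### Examples

Suppose each symbol $a$ is repeated a random number of times, with mean $d_a>0$ and an exponential tail. Suppose the copies then pass through a stochastic matrix $Q$ with independent rows. Then $m=\mathrm{diag}(d_a)Q$, and the channel is regular. This covers the deletion, sticky and Poisson-repeat channels, with noise and with input-dependent parameters.

For $\mathcal X=\mathcal Y=\{0,1\}$, the rank condition reads $m(0,0)m(1,1)\ne m(0,1)m(1,0)$. It holds for any deletion probability below $1$ combined with any flip probability other than $1/2$ and any rate of input-independent insertions.

The rank condition cannot be replaced by the requirement that distinct inputs have distinct output laws. Let $0$ be sent to $0,10,11$ and let $1$ be sent to $1,00,01$, in both cases with probabilities $\frac12,\frac14,\frac14$. The shortest possible output of $x$ is $x$ itself, so the output laws are distinct. However, $\mathbb P(Y(x)=y)\le2^{-|y|}$ and $n\le|Y(x)|\le2n$. Hence a code with error at most $1/2$ has at most $2(n+1)$ words. All entries of $m$ equal $3/4$ here.

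## 3 Tags and probes

The main idea is as follows. Over a distance $T^2$, the channel blurs positions by about $T$, so we can only use statistics that are averaged over $T$ positions. To keep the terms of an average apart, we attach to each position a vector called its tag. A list of about $T$ such averages, called a probe, then spreads over about $T^2$ dimensions. Products of $k$ probes form new tags, which keep about $T^{2k}$ positions apart. The logarithm of the cost of undoing the noise is multiplied only by about $k$. After finitely many rounds, this cost is small compared with the range of the tag.

### 3.1 Preliminaries

By (2.1), $m$ maps the open positive orthant onto an open cone. Hence there are $\lambda_b>0$ such that all the numbers
$$\ell_a:=\sum_b m(a,b)\lambda_b$$
are positive integers. Put $\ell:=\max_a\ell_a$.

We *stretch* a word by writing $\ell_a-1$ blanks after each symbol $a$ and then appending infinitely many blanks. A string is *legal* if each of its finite subwords occurs in a stretched word. Its non-blank positions are called *sites*. The channel ignores blanks.

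Fix $h_0>0$. Throughout this section, $(X,X^\circ)$ is a stationary ergodic pair of legal two-sided strings with
$$h:=H(X_0\mid X_{(-\infty,0)},X^\circ)\ge h_0 .$$
Equivalently, $h$ is the entropy rate of the pair minus that of $X^\circ$. Since $h>0$, the sites of $X$ almost surely continue in both directions with gaps at most $\ell$. The Shannon–McMillan theorem and the ergodic theorem give two standard facts as $n\to\infty$ (see [11]).

- **(E1)** There is a set of $e^{(h+o(1))n}$ *typical* words, determined by $X^\circ$, that contains $X_{[0,n)}$ with probability $1-o(1)$.
- **(E2)** Fix $\gamma>0$. A set of at most $e^{(h-\gamma)n}$ words, determined by $X^\circ$ and $X_{(-\infty,0)}$, contains $X_{[0,n)}$ with probability $o(1)$, uniformly over such sets.

Our constructions depend on a large fixed integer $A$ and an integer $L\to\infty$. Put $B:=A^4L$. The letters $c,C$ denote positive constants depending only on the channel. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on all fixed parameters. In Sections 3 and 4, vector spaces are complex Hilbert spaces.

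*Kernels.* For an integer $T\ge B$ put $\xi_T:=6AL/T$ and $\theta_T:=A\xi_T^2$. Define
$$\tilde\kappa_T(u):=\frac{e^{-\theta_T(u+T)}}{3T}\Big(\frac{\sin(3u/T)}{3u/T}\Big)^{2AL}=\frac{e^{-\theta_T(u+T)}}{3T}\int\varphi_T(\xi)e^{\mathrm i\xi u}\,d\xi .\tag{3.1}$$
Here $\varphi_T$ is the $2AL$-fold convolution of the uniform density on $[-3/T,3/T]$. It is supported in $[-\xi_T,\xi_T]$ and bounded by $T$, and $\|\varphi_T^{(j)}\|_1\le T^j$ for $j\le2$. Let $\kappa_T$ be the restriction of $\tilde\kappa_T$ to $|u|\le T$. It is nonnegative, and its sum over $\mathbb Z$ is at most $1$.

*Markers.* Let $t$ be a site of a legal string and let $w\in\mathcal X^L$. Put
$$G_w(t;z):=\sum z^{\mathrm{skip}}.$$
The sum runs over the sites $t=t_1<\dots<t_L$ that spell $w$, and skip is the sum of $\ell_a$ over the other sites between $t_1$ and $t_L$. Then $|G_w(t;z)|\le(1-|z|)^{-L}$ for $|z|<1$. Also, $G_w(t;0)$ is the indicator that $w$ equals the word $w(t)$ spelled by the $L$ consecutive sites starting at $t$.

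Fix a small $\eta_0>0$ depending only on the channel. There is a complex measure $\nu$ on $\{e^{-\eta}:|\eta-\eta_0|\le\eta_0/2\}$, of total variation at most $e^{CL}$, such that for all legal strings, sites and words,
$$\Big|\int G_w(t;z)\,d\nu(z)-G_w(t;0)\Big|\le e^{-4L}(\#\mathcal X)^{-L}.$$
To see this, map the disc $|z|<e^{-\eta_0/4}$ conformally onto the unit disc, sending $e^{-\eta_0}$ to $0$. In the new variable, take the Taylor polynomial of degree $CL$ and evaluate it at the image of $z=0$. Since $G_w$ is bounded by $(1-e^{-\eta_0/4})^{-L}$, this has the stated accuracy when $C$ is large. Cauchy's formula on a small circle expresses this value as an integral against a measure of the required kind.

Define the *marker* $e(t)$ as the vector with coordinates $\frac12\int G_w(t;z)\,d\nu(z)$, where we keep only the terms with $t_L<t+B$. The omitted terms total at most $e^{CL-cB}$ in absolute value. Put $e(t):=0$ if $t$ is not a site or if $x_{[t,t+B)}$ is illegal. For $A$ large we have $|e(t)|\le1$, and at the sites of legal strings
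$$\big|e(t)-\tfrac12\delta_{w(t)}\big|\le e^{-3L}.\tag{3.2}$$
Here $\delta_w$ is a coordinate vector, and $\delta_{w(t)}:=0$ if fewer than $L$ sites remain.

### 3.2 Tags

**Definition 1.** A *tag* of span $s$ is a vector $\tau(t)=\tau_x(t)$ of norm at most $1$ and dimension $e^{O(L)}$, given by a fixed function of $x_{[t,t+s)}$. It has *range* $N$ and *strength* $r$ if there are deterministic sets $F\subseteq\mathbb Z$ and $Z\subseteq1000B\,\mathbb Z$ with the following properties. The points of $Z$ are called *centres*.

- **(T1)** Every interval of length $n\ge s$ contains $\Omega(n/L)$ centres, and $F$ contains all points within distance $10B$ of a centre.
- **(T2)** For $t\in Z+[0,\ell)$, the vector $\tau(t)$ does not depend on the symbols in $F$. Moreover, with probability $1-o(1)$ uniformly in such $t$,
$$\mathrm{dist}\Big(\tau_X(t),\ \mathrm{span}\{\tau_x(t'):t-N\le t'\le t-2B,\ x=X\text{ off }F\}\Big)\ge r.\tag{3.3}$$

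**Lemma 1.** *Let $\varepsilon:=\min(1,h_0/4)$ and $S_0(p):=\sum_t\kappa_B(t-p)e(t)$. For $A$ large,*
$$\tau(t):=S_0(t+100B)\otimes S_0(t+200B)$$
*is a tag of span $2000B$, range $N=\lfloor e^{\varepsilon L}\rfloor$ and strength $e^{-\varepsilon L/4}$.*

*Proof.* Fix $p$, and let $E$ be the span of the vectors $S_0(p')$ with $p-N\le p'\le p-2B$. It is determined by $X_{(-\infty,p)}$. Let $\Pi$ be the orthogonal projection onto $E$.

Since $\sum_w|\Pi\delta_w|^2\le N$, at most $e^{3\varepsilon L}$ words satisfy $|\Pi\delta_w|>e^{-\varepsilon L}$. Let $p^+$ be the first site at or after $p$. The offset $p^+-p$ and the word $w=w(p^+)$ determine $X_{[p,p+L)}$. So by (E2), $|\Pi\delta_w|\le e^{-\varepsilon L}$ with probability $1-o(1)$. Testing against $\delta_w-\Pi\delta_w$ then gives
$$\mathrm{dist}(S_0(p),E)\ge\tfrac12\kappa_B(p^+-p)-e^{-3L}-e^{-\varepsilon L}\ge e^{-\varepsilon L/8},$$
because $\theta_BB=36L/A$.

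Take $Z:=1000B\,\mathbb Z$ and $F:=Z+[-10B,10B]$. Then (T1) and the first part of (T2) hold. Apply the estimate above at $p=t+100B$ and at $p=t+200B$, with subspaces $E_1$ and $E_2$. We obtain unit vectors $u_i\perp E_i$ such that $|\langle\tau_X(t),u_1\otimes u_2\rangle|\ge e^{-\varepsilon L/4}$.

For any $t'$, at least one of the two factors of $\tau(t')$ does not involve $F$. For $t'$ and $x$ as in (3.3), that factor lies in the corresponding $E_i$. Hence $u_1\otimes u_2$ is orthogonal to $\tau_x(t')$. ∎

### 3.3 Probes

Let $\tau$ be a tag of range $N=e^{\Omega(L)}$ and strength $r$, with $N/r\le e^{AL}$ and span $s\le T:=\lfloor N/L\rfloor$. For an integer $W\in[T,T^2]$, put $\sigma:=\lfloor T/L\rfloor$ and $M:=\lceil W/\sigma\rceil$. Define
$$v(t):=e(t)\otimes\tau(t),\qquad S(p):=\sum_t\kappa_T(t-p)v(t),\qquad P(p):=\frac1{\sqrt M}\bigoplus_{0\le l<M}S(p+l\sigma).\tag{3.4}$$
We call $P$ the *probe* of width $W$. It has norm at most $1$, and $P(p)$ depends only on $x_{[p-W,p+3W)}$. Put
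$$d:=\lfloor W/L^2\rfloor,\qquad\rho:=r\,T^{-1/2}L^{-3}.$$

**Lemma 2.** *Let $I:=[-W,4W)$. There are a constant $\gamma>0$ and a set $\Gamma$ of words on $I$, determined by $X^\circ$, with $\mathbb P(X_I\in\Gamma)\to1$ and the following property. For each $p\in[0,W]$ and each subspace $E$ of dimension at most $d$, at most $e^{(h-\gamma)|I|}$ words of $\Gamma$ satisfy $\mathrm{dist}(P(p),E)\le\rho$.*

*Proof.* We give a short description of each such word. The successive decoding used below is modelled on Babai's nearest plane method [3].

*Step 1: The set $\Gamma$.* Cut $I$ into cells of length $\lfloor L/3\rfloor$, with one shorter remainder. Call a centre in $[0,2W)$ *good* if two conditions hold:

- the first site $t$ at or after it satisfies (3.3), with $t'$ restricted to $I$;
- the words $w(t')$ at the sites within distance $10B$ of it exist and are distinct.

Suppose two of these words coincide. Then one of $O(1)$ cells is determined by the preceding symbols and by one of $O(L)$ shifts. By (E2) and (T2), each centre is therefore good with probability $1-o(1)$.

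Let $\Gamma$ consist of the legal words with $o(W/L)$ bad centres and $o(W/L)$ atypical cells. By Markov's inequality, these bounds can be chosen so that $\mathbb P(X_I\in\Gamma)\to1$.

*Step 2: Reduction to a ball.* The unit ball of $E$ has a $\rho$-net of size $e^{O(Ld)}=e^{o(W)}$. So it suffices to count the words $x\in\Gamma$ with
$$\sum_l|S(p+l\sigma)-z_l|^2\le4M\rho^2\tag{3.5}$$
for given vectors $z_l$.

Take a good centre in $[p,p+W)$ with first site $t$. Choose $l$ by a fixed rule so that $|t-p-l\sigma|\le2\sigma$. Then $\kappa_T(t-p-l\sigma)\ge1/(10T)$. Define
$$E_t:=\mathrm{span}\{\tau_{x'}(t'):p+l\sigma-T\le t'\le t-2B,\ x'=x\text{ off }F\}.$$
Let $u_t$ be the unit vector along the component of $\tau(t)$ orthogonal to $E_t$. It is determined by $t$ and the symbols off $F$, and $\langle\tau(t),u_t\rangle\ge r$.

Among centres with the same $l$, an earlier $u_t$ lies in every later $E_t$. These vectors are therefore orthonormal. Write $u_t^*$ for contraction of the tag factor with $u_t$. By (3.5) and Bessel's inequality,
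$$\big|u_t^*\big(S(p+l\sigma)-z_l\big)\big|\le\frac r{100T}\tag{3.6}$$
fails for only $O(M\rho^2T^2/r^2)=o(W/L)$ centres. Call the remaining $\Omega(W/L)$ good centres in $[p,p+W)$ *useful*.

*Step 3: Reading a word near a useful centre.* By the choice of $u_t$,
$$u_t^*S(p+l\sigma)=\sum_{t'>t-2B}a_{t'}e(t'),\qquad a_{t'}:=\kappa_T(t'-p-l\sigma)\langle\tau(t'),u_t\rangle .$$
Here $|a_{t'}|\le1$ and $|a_t|\ge r/(10T)\ge e^{-B}$. Let $t^*>t-2B$ be a site maximizing $|a_{t'}|e^{-\max(t'-t,0)}$. Then $t^*\le t+B$ and $|a_{t^*}|\ge|a_t|$. Also, $|a_{t'}|\le e^L|a_{t^*}|$ at all sites $t'\in(t-2B,t^*+L)$.

Suppose we know the symbols off $F$ and the symbols from $t^*+L$ onwards. Then we can subtract from $u_t^*z_l$ all the terms with $t'\ge t^*+L$. By (3.2) and (3.6), the result is within $|a_{t^*}|/5$ of
$$\tfrac12\sum_{\text{sites }t'\in(t-2B,\ t^*+L)}a_{t'}\,\delta_{w(t')}.$$
The words in this sum are distinct. Hence $w(t^*)$ indexes one of the $4B$ largest coordinates of the result. So $O(\log L)$ further bits determine $x_{[t^*,t^*+L)}$. This interval lies in $F$ and contains a full cell, which we call *saved*. We save one cell for each useful centre.

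*Step 4: Counting.* First record which cells are typical, which centres are useful, and their positions $t$ and $t^*$. This takes $o(W)$ bits. Next describe all cells that are not saved. Finally recover the saved cells from right to left, as in Step 3.

A typical cell has $e^{(h+o(1))L/3}$ possible values, and the atypical cells have $e^{o(W)}$ in total. Each of the $\Omega(W/L)$ saved cells has only $O(L)$. The total count is therefore at most $e^{h|I|-\Omega(W)}$. ∎

### 3.4 Extending the range

**Lemma 3.** *Let $\tau'$ be a tag with span $s'$, range $N'$ and strength $r'$. Let $P$ be a probe as in Lemma 2, possibly built from another tag, with values in a space of dimension $D$. Fix $k\ge1$, and suppose that $s'\le W$ and $20kW\le N'$. Then*
$$\tau'(t)\otimes P(t+10W)\otimes P(t+20W)\otimes\dots\otimes P(t+10kW)$$
*is a tag with span $40kW$, range $N'':=\lfloor d^k/(L^2D)\rfloor$ and strength $r'\rho^k/2$.*

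*Proof.* Call a sequence of vectors *$\rho$-triangular* if each is at distance at least $\rho$ from the span of its predecessors.

*Step 1: A volume bound.* Suppose $n$ vectors in the unit ball are $\rho_1$-triangular and lie within $\rho_1/2$ of a subspace $E$. Shrink $E$ by the factor $\rho_1/2$, and leave its orthogonal complement fixed. The vectors then have norm at most $\rho_1/\sqrt2$, while the volume they span is at least $\rho_1^n(\rho_1/2)^{\dim E}$. Hence
$$n\le2\dim E\cdot\log_2(2/\rho_1).\tag{3.7}$$

*Step 2: Products of probes.* Write $\Pi(t)$ for the product of the $k$ probes. Let $E$ be a subspace determined by $X_{(-\infty,t)}$, with $\dim E\le d^k/L^2$. We claim that
$$\mathrm{dist}(\Pi(t),E)>\rho^k/2\quad\text{with probability }1-o(1).\tag{3.8}$$
We use a tree argument similar to that of [2]. Call a $k$-tuple of vectors in the unit ball *close* if its tensor product is within $\rho^k/2$ of $E$. Recursively, call a shorter tuple close if it has $d$ close one-vector extensions whose last entries are $\rho$-triangular.

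If the empty tuple were close, we would obtain $d^k$ tensor products within $\rho^k/2$ of $E$. In lexicographic order they are $\rho^k$-triangular, which contradicts (3.7). So the empty tuple is not close.

If a tuple is not close, choose a maximal $\rho$-triangular sequence among the last entries of its close extensions. It has fewer than $d$ members, and all those entries lie within $\rho$ of its span. Now reveal the $k$ probes from left to right. At each stage this span is determined by symbols to the left of the interval $I$ belonging to the next probe. By Lemma 2 and (E2), the tuple becomes close at that stage with probability $o(1)$. This proves (3.8).

*Step 3: The new tag.* Let $F$ and $Z$ be the sets belonging to $\tau'$. Put $F_1:=20kW\mathbb Z+[-2W,2W]$. Replace $F$ by $F\cap F_1$, and keep the centres within distance $W$ of $20kW\mathbb Z$. Then (T1) and the first part of (T2) hold.

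For any $t'$, the window of at most one factor of $\Pi(t')$ meets $F_1$. So as the symbols in $F_1$ vary, $\Pi(t')$ stays in a subspace of dimension at most $D$. Let $E$ be the sum of these subspaces over $t-N''\le t'<t-N'$. It has dimension at most $d^k/L^2$. It is determined by $X_{(-\infty,t)}$ because $N'\ge20kW$.

Tensor the unit vector witnessing (3.3) for $\tau'$ with the unit vector witnessing (3.8). The first factor annihilates the terms with $t'\ge t-N'$, and the second annihilates the others. This proves (3.3) for the new tag. ∎

Each coordinate of $v=e\otimes\tau$ is a homogeneous polynomial in the coordinates of the markers. We call its degree $K$ the *order* of the tag. The tag of Lemma 1 has order $3$.

**Lemma 4.** *Let $C_1>0$. Finitely many applications of Lemma 3 to the tag of Lemma 1 give a tag such that, for some fixed $\beta<1/2$,*
$$r\ge N^{-\beta},\qquad e^{C_1KL}\le N^{1/8},\qquad s\le N^{1/2},\tag{3.9}$$
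*and every kernel used in it has scale at most $N^{1/8}$. The order $K$ and the limit of $(\log N)/L$ do not depend on $A$, provided $A$ is large.*

*Proof.* Suppose the current tag has $r=N^{-\beta+o(1)}$ with $\beta<1/2$, and let $T=\lfloor N/L\rfloor$. Initially $\beta=1/4$. One round consists of two applications of Lemma 3, both with probes built from the current tag.

First use $k_1$ probes of width $T$, with $k_1$ so large that the range becomes at least $T^3$. Then use $k_2$ probes of width $\lfloor T^2/L^3\rfloor$. The new parameters are
$$N_{\rm new}=N^{2k_2+O(1)},\qquad r_{\rm new}=N^{-k_2(\beta+1/2)+O(1)},\qquad K_{\rm new}=K(1+k_1+k_2),$$
where the terms $O(1)$ are bounded independently of $k_2$ and $A$ as $L\to\infty$. The new span is at most $N^2$, and all kernel scales are at most $N$.

As $k_2\to\infty$, the new value of $\beta$ tends to $\beta/2+1/4$, which is below $1/2$. The ratio $KL/\log N$ is multiplied by a factor tending to $1/2$. Take $k_2$ large in each round, and stop when this ratio is below $1/(9C_1)$. Increase the final $\beta$ slightly to absorb the term $o(1)$. Finally, choose $A$ so large that $N/r\le e^{AL}$ in all rounds. ∎

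The resulting tag depends on the channel, $h_0$, $C_1$ and $A$. It does not depend on the pair $(X,X^\circ)$.

## 4 Estimating a probe from the output

For a map $\Phi$ on $\mathcal Y^*$ and a legal word $x$, write $\bar\Phi(x):=\mathbb E\,\Phi(Y(x))$.

**Proposition 1.** *Fix a regular channel and $h_0>0$. There is $\delta>0$ such that for each large $L$ there are an integer $W=W_L=e^{\Theta(L)}$ and a finitely supported map $\Phi_L$ from $\mathcal Y^*$ to a Euclidean space with the following properties.*

*(a) $\mathbb E|\Phi_L(Y(x))|^2\le1$ for every legal word $x$ of length $6W$.*

*(b) For every stationary ergodic legal pair with $h\ge h_0$, with probability tending to $1$ as $L\to\infty$,*
$$\big|\bar\Phi_L(X_{[p,p+6W)})-\bar\Phi_L(X^\circ_{[p,p+6W)})\big|^2\ge W^{\delta-1}\quad\text{for all }0\le p<6W.\tag{4.1}$$

### Proof of Proposition 1

Take the tag of Lemma 4, where $C_1$ is the constant found in Step 3 below. This constant depends only on the channel. Let $T=\lfloor N/L\rfloor$ and $W=\lfloor T^2/L^3\rfloor$, and let $v,S,P$ be as in (3.4). We take $A$ large in terms of $K$ and $(\log N)/L$.

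*Step 1: Inverting the channel near the identity.* For square matrices $U=(U_b)_{b\in\mathcal Y}$ put
$$\mu_a(U):=\sum_y\mu_a(y)\,U_{y_1}\cdots U_{y_{|y|}}.$$
By (2.1), for matrices $H_b$ of small operator norm,
$$\mu_a(I+H)=I+\sum_bm(a,b)H_b+\mathrm{Rem}_a(H).$$
On a ball of small radius $\epsilon$, the remainder has norm at most $C\epsilon^2$ and Lipschitz constant at most $C\epsilon$. These bounds do not depend on the size of the matrices.

Choose a right inverse $m^-$ of $m$ that sends $(\ell_a)$ to $(\lambda_b)$. Given matrices $J_a$ within a fixed small distance of $I$, the contraction principle solves
$$H=m^-\big(J-I-\mathrm{Rem}(H)\big).$$
Then $U_b:=I+H_b$ depends analytically on $J$, with $\|H_b\|\le1$ and $\mu_a(U)=J_a$. By independence, for every unstretched word $a_1\cdots a_n$ with output $Y$,
$$\mathbb E\,[U_{Y_1}U_{Y_2}\cdots U_{Y_{|Y|}}]=J_{a_1}\cdots J_{a_n}.\tag{4.2}$$
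If the $J_a$ are upper triangular, so are the $U_b$. A diagonal entry of the form $e^{-\zeta\ell_a}$ in $J_a$ gives in $U_b$ the diagonal entry
$$u_b(\zeta)=\exp\big(-\lambda_b\zeta+\epsilon_b(\zeta)\big),\qquad|\epsilon_b(\zeta)|\le C|\zeta|^2.\tag{4.3}$$

*Step 2: The estimator.* A coordinate of $v(t)$ is specified by words $w_1,\dots,w_K$ and by a choice of the index $l$ in each probe. Up to the normalizing factors $M^{-1/2}$, it equals
$$\sum_{t_2,\dots,t_K}\ \prod_{i=2}^K\kappa_{T_i}(t_i-t_{\pi(i)}-\Delta_i)\prod_{i=1}^Ke_{w_i}(t_i),\qquad t_1=t.\tag{4.4}$$
Here $\pi(i)<i$ is the parent of $i$ in a fixed tree. The markers are numbered from left to right, and nonzero terms have $t_{i+1}\ge t_i+B$. With $\theta_i:=\theta_{T_i}$, our choice of widths gives $\theta_i\Delta_i\le L$. Put $T_1:=T$ and $\theta_1:=\theta_T$.

We use matrices indexed by the states $0,\dots,KL$, which count the letters of $w_1\cdots w_K$ read so far. Put $j_i:=(i-1)L+1$. Say that $1$ *covers* the state $0$, and that $i\ge2$ covers the states $j_{\pi(i)}\le j<j_i$. For $|\xi_i|\le2\xi_{T_i}$ define
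$$\zeta_j:=\sum_{i\text{ covers }j}(\theta_i-\mathrm i\xi_i).$$
Take $z_1,\dots,z_K$ in the support of $\nu$. Call the states $j_i\le j<iL$ *internal*, and put $\eta_j:=-\log z_i$ for them. For all other states put $\eta_j:=0$. With a small constant $c_0$ depending only on the channel, let the nonzero entries of $J_a$ be
$$J_a(j,j):=e^{-(\zeta_j+\eta_j)\ell_a},\qquad J_a(j-1,j):=c_0e^{-\zeta_j\ell_a}\,\mathbf 1\{a\text{ is letter $j$ of }w_1\cdots w_K\}.$$
For $\eta_0$ small and $A$ large, Step 1 applies.

Let $x$ be a legal word of length at most $6W$, and place its first site at $0$. The $(0,KL)$ entry of (4.2), divided by $c_0^{KL}$, is a sum over the increasing sequences of sites that spell $w_1\cdots w_K$. If $w_i$ starts at $t_i$, the term is
$$e^{-(\theta_1-\mathrm i\xi_1)t_1}\prod_{i\ge2}e^{-(\theta_i-\mathrm i\xi_i)(t_i-t_{\pi(i)})}\prod_iz_i^{\mathrm{skip}_i}.$$
Integrate each $z_i$ against $\nu/2$. Integrate each $\xi_i$ with $i\ge2$ against
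$$(3T_i)^{-1}e^{\theta_i(\Delta_i-T_i)-\mathrm i\xi_i\Delta_i}\,\varphi_{T_i}(\xi_i)\,d\xi_i.$$
Apply the same operations to the product $U_{y_1}\cdots U_{y_{|y|}}$, and collect the coordinates with their normalizing factors. This defines a vector $\Psi(y;\xi)$ for real $\xi=\xi_1\in[-\xi_T,\xi_T]$, and
$$\mathbb E\,\Psi(Y(x);\xi)=\sum_te^{-(\theta_1-\mathrm i\xi)t}\,\tilde v(t).\tag{4.5}$$

By (3.1), $\tilde v(t)$ is given by (4.4) with untruncated kernels and markers, summed over occurrences of $w_1,\dots,w_K$ that follow one another. The terms that survive both truncations follow one another automatically. They sum to $v(t)$, computed for $x$ followed by blanks. The other terms total at most
$$(6W)^Ke^{CKL}\big(3^{-2AL}+e^{-cB}\big).$$
So for $A$ large, $|\tilde v(t)-v(t)|\le W^{-10}$. In particular $|\tilde v(t)|\le2$.

*Step 3: The size of the estimator.* Expand the matrix product as a sum over nondecreasing paths of states. Group the paths by the time $j$ at which they leave the state $0$:
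$$\Psi(y;\xi)=\sum_j\Big(\prod_{j'<j}u_{y_{j'}}(\zeta_0)\Big)f(y_jy_{j+1}\cdots).\tag{4.6}$$
Since $\theta_1=A\xi_T^2$, (4.3) gives $|u_b(\zeta_0)|\le1$. We now bound $f$.

Fix a path. Let $D_i$ be the sum of the weights $\lambda_b$ of the letters during which the path stays at a state covered by $i$. Let $n_0$ be the number of letters during which it stays at an internal state. Write the weight of the path, from the time it leaves $0$, as
$$\exp\Big(\mathrm i\sum_{i\ge2}\xi_iD_i\Big)\,\chi(\xi_2,\dots,\xi_K).$$
The function $\chi$ is analytic on the complex polydisc $|\xi_i|\le2\xi_{T_i}$. At a state $j$, the quadratic error in (4.3) is at most
$$C|\eta_j|^2+CK\sum_{i\text{ covers }j}\xi_{T_i}^2 .$$
For $\eta_0$ small and $A$ large, this is at most half of the damping $\lambda_b\big(\operatorname{Re}\eta_j+\sum_{i\text{ covers }j}\theta_i\big)$. The off-diagonal entries have modulus at most $1$. Hence on the polydisc
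$$|\chi|\le\chi_0:=\exp\Big(-cn_0-\tfrac12\sum_{i\ge2}\theta_iD_i\Big).$$

Integrate by parts twice in each variable $\xi_i$ for which $|D_i-\Delta_i|>T_i$, using Cauchy's estimates for $\chi$. The integrated weight of the path is at most
$$O(\chi_0)\prod_{i\ge2}\frac{e^{L}}{T_i}\Big(1+\frac{|D_i-\Delta_i|}{T_i}\Big)^{-2}.$$

A path is specified by the times at which it reads the $KL$ letters. Up to an error of at most $CKL\le T_i$, the number $D_i$ is the total weight of the output between the starting times of $w_{\pi(i)}$ and $w_i$. Summing over these starting times, from the leaves of the tree to the root, costs $C^K$. Summing $e^{-cn_0/2}$ over the remaining times costs $C^{KL}$.

The factor $c_0^{-KL}$, the measures $\nu$ and the number of choices of $w_1,\dots,w_K$ contribute $e^{CKL}$. The factors $M^{-1/2}$ exactly offset the number of choices of the indices $l$. Therefore, for $L$ large,
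$$|f|\le Q:=e^{C_1KL},\tag{4.7}$$
with $C_1$ depending only on the channel.

Every state other than $0$ and $KL$ is internal or is covered by some $i\ge2$. Put $\theta_*:=\min_{i\ge2}\theta_i$. The unused part of $\chi_0$ shows that the paths taking more than $n+KL$ steps to reach the state $KL$ contribute at most $Qe^{-c\theta_*n}$ to $f$.

*Step 4: The second moment.* Number the sites of $x$ by $i=1,2,\dots$, and let $Y^i$ be the output of site $i$. Let $\hat u_i$ be the product of $u_b(\zeta_0)$ over the letters of $Y^i$, and put $\Theta_i:=\prod_{i'<i}\hat u_{i'}$. Grouping (4.6) by sites gives
$$\Psi=\sum_i\Theta_if_i,$$
where $f_i$ depends only on $Y^i,Y^{i+1},\dots$ and $|f_i|\le Q|Y^i|$.

Let $V_i(\xi)$ be the mean (4.5) for the part of $x$ that starts at site $i+1$. Then $V_{i-1}=\mathbb Ef_i+(\mathbb E\hat u_i)V_i$. Telescoping gives
$$\Psi=V_0+\sum_i\Theta_i(\hat u_i-\mathbb E\hat u_i)V_i+\sum_i\Theta_i(f_i-\mathbb Ef_i).\tag{4.8}$$
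By Parseval's identity and $|\tilde v|\le2$, we have $\int|V_i|^2d\xi=O(W)$ for every $i$.

The terms of the first sum in (4.8) are martingale differences, and $\mathrm{Var}\,\hat u_i=O(\xi_T^2)$. The second moment of that sum, integrated over $\xi$, is therefore $O(\xi_T^2W^2)=O(W)$.

For the second sum put $n_1:=\lceil L^2/\theta_*\rceil$, so that $n_1\le N^{1/4}$. Compute each $f_i$ from the outputs of the sites $i,\dots,i+n_1-1$ only. These outputs have total length at least $cn_1$, except with probability $e^{-cn_1}$. So by Step 3, this changes $f_i$ by $e^{-\Omega(L^2)}$ in mean square. After the change, terms whose indices differ by at least $n_1$ are orthogonal. By (3.9), the integrated second moment is $O(\xi_TWn_1Q^2)=O(W)$.

Altogether,
$$\mathbb E\int_{-\xi_T}^{\xi_T}|\Psi(Y(x);\xi)|^2d\xi\le C_2W,$$
with $C_2$ independent of $L$ and $x$. Define $\Phi_L(y):=\Psi(y;\cdot)/\sqrt{C_2W}$ for $|y|\le W^2$, and $\Phi_L(y):=0$ otherwise. Since $|\Psi(y;\xi)|\le Q|y|$, the cutoff changes $\bar\Phi_L$ by $e^{-\Omega(W)}$. The values of $\Phi_L$ span a finite-dimensional subspace of $L^2$, which we regard as a real Euclidean space. This proves (a).

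*Step 5: Separation.* By (3.1) and (4.5), for $W\le p<2W$,
$$S(p)=\frac{e^{\theta_1(p-T)}}{3T}\int\varphi_T(\xi)e^{-\mathrm i\xi p}V_0(\xi)\,d\xi+O(W^{-5}).$$
We have $\varphi_T\le T$, $\sigma\xi_T=O(1)$ and $\theta_1W=O(1)$. Bessel's inequality for the exponentials $e^{\mathrm i\xi l\sigma}$ now shows that
$$P(W)=\mathcal B\,\bar\Phi_L(x)+O(W^{-5}),$$
where $\mathcal B$ is a linear map of norm $O(1)$ that does not depend on $x$. Positions here are counted from the first site of $x$. If $x$ has no site, both $P$ and $\bar\Phi_L$ vanish.

Apply Lemma 2, for $O(1)$ translates of $I$, with $E$ the span of $P_{X^\circ}(p')$. There are only $O(W^2)$ pairs $p,p'\in[0,8W]$. So by (E2), with probability $1-o(1)$,
$$|P_X(p)-P_{X^\circ}(p')|>\rho\quad\text{for all }p,p'\in[0,8W].$$
On this event the left side of (4.1) is $\Omega(\rho^2)$. Finally, $\rho^2W\ge T^{1-2\beta-o(1)}$ and $W\le T^2$. So (b) holds with $\delta:=(1-2\beta)/4$. ∎

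## 5 Proof of Theorems 1 and 2

Both theorems follow from a test that rejects any fixed output but accepts the output of some word of any large dictionary.

### 5.1 A keyed test

**Proposition 2.** *For every regular channel and $\alpha>0$ there is $\gamma>0$ with the following property. For all large $n$ there are sets $\mathcal A_\omega\subseteq\mathcal Y^*$ and $\mathcal G_\omega\subseteq\mathcal X^n$, indexed by a uniform key $\omega$ of $O(n)$ bits, such that:*

*(a) $\mathbb P(y\in\mathcal A_\omega)\le e^{-\gamma n}$ for every fixed $y$;*

*(b) $\mathbb P(Y(x)\notin\mathcal A_\omega)\le e^{-\gamma n}$ for every fixed $\omega$ and every $x\in\mathcal G_\omega$;*

*(c) $\mathbb P(\mathcal D\cap\mathcal G_\omega=\emptyset)\le e^{-\gamma n}$ whenever $\#\mathcal D\ge e^{\alpha n}$.*

*Membership in these sets can be decided in time $e^{O(n)}$.*

*Proof.* Apply Proposition 1 with $h_0=\alpha/(2\ell)$. Choose a large $L_0$ with $\sum_{L\ge L_0}W_L^{-\delta/4}\le\alpha/3$. Stretch each $x\in\mathcal X^n$. Cut its first $\ell n$ positions into $n_L:=\lfloor\ell n/(6W_L)\rfloor$ blocks $x^{(i)}$ of length $6W_L$ and a remainder. Put
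$$d_L(x,x')^2:=\sum_{i\le n_L}\big|\bar\Phi_L(x^{(i)})-\bar\Phi_L(x'^{(i)})\big|^2,\qquad\rho_L^2:=n_LW_L^{3\delta/4-1}.$$

*Step 1: Balls are small.* We claim that there is $L_1$ such that for all large $n$ and all $x^\circ\in\mathcal X^n$,
$$\#\{x:d_L(x,x^\circ)\le\rho_L\text{ for all }L_0\le L\le L_1\}\le e^{\alpha n/2}.\tag{5.1}$$
Suppose not, and take counterexamples with $L_1,n\to\infty$. Choose $x$ uniformly from the set in (5.1). Shift the stretched pair $(x,x^\circ)$ by a uniform position in $[0,\ell n)$. A subsequence converges in law to a stationary legal pair $(X,X^\circ)$.

Conditioning on the shift and using subadditivity of entropy gives $H(X_{[0,k)}\mid X^\circ_{[0,k)})\ge h_0k$ for every $k$. Entropy rates are averages over ergodic components [11]. So the components with $h\ge h_0$ have positive measure. By Proposition 1(b), the probability of (4.1) stays bounded away from zero as $L\to\infty$.

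On the other hand, if $d_L(x,x^\circ)\le\rho_L$, then at most a fraction $W_L^{-\delta/4}$ of the blocks have squared distance at least $W_L^{\delta-1}$. Away from the ends, every interval of length $6W_L$ contains the start of a block. Hence (4.1) has probability at most $W_L^{-\delta/4}$ for the limiting pair. This contradiction proves (5.1). From now on $L_0\le L\le L_1$.

*Step 2: Dictionaries contain large packings.* Let $\#\mathcal D\ge e^{\alpha n}$. We claim that for some $L$, the dictionary contains at least $\exp(nW_L^{-\delta/4})$ words at mutual $d_L$-distance at least $\rho_L/2$.

Otherwise, for each $L$ a maximal packing covers $\mathcal D$ by fewer than that many balls of radius $\rho_L/2$. Intersecting these covers gives at most $e^{\alpha n/3}$ sets. By (5.1), each has at most $e^{\alpha n/2}$ elements, which is a contradiction.

*Step 3: The test.* The key consists of independent vectors $g_{L,i}$, $i\le n_L$, in the space of values of $\Phi_L$. Their coordinates are independent normalized sums of a fixed number of random signs. This number is so large that each $g_{L,i}$ can be coupled with a standard Gaussian vector at expected distance at most $1$.

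Let $x\in\mathcal G_\omega$ if, for some $L$,
$$\sum_i\big\langle g_{L,i},\bar\Phi_L(x^{(i)})\big\rangle\ge2n_LW_L^{\delta/8}.\tag{5.2}$$
Let $y\in\mathcal A_\omega$ if $|y|\le Cn$ and, for some $L$, a prefix of $y$ can be cut into words $y^1,\dots,y^{n_L}$ such that
$$\sum_i|\Phi_L(y^i)|^2\le2n_L,\qquad\sum_i\big\langle g_{L,i},\Phi_L(y^i)\big\rangle\ge n_LW_L^{\delta/8}.\tag{5.3}$$

To prove (a), note that there are at most $\exp(Cn_L\log W_L)$ ways to cut. For a cut satisfying the first inequality in (5.3), Hoeffding's inequality bounds the probability of the second by $\exp(-n_LW_L^{\delta/4}/4)$. A union bound gives (a), since $L_0$ is large.

To prove (b), cut $Y(x)$ into the true outputs of the blocks. The summands in (5.3) are then independent and bounded by constants. So (b) follows from Proposition 1(a), (5.2), Hoeffding's inequality and the exponential tails in (2.1).

For (c) we use Sudakov's inequality [16]. It states that if $k$ vectors are at mutual distance at least $\rho$, then their maximum inner product with a standard Gaussian vector has mean at least $c\rho\sqrt{\log k}$, with $c$ absolute. Take the value of $L$ from Step 2. The maximum over $\mathcal D$ of the left side of (5.2) then has mean at least
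$$c\,n_LW_L^{\delta/4}-n_L\ge3n_LW_L^{\delta/8}.$$
Changing one vector $g_{L,i}$ changes this maximum by $O(1)$. The bounded differences inequality gives (c).

Finally, $\Phi_L$ and $\bar\Phi_L$ are finite tables that do not depend on $n$. All the estimates above have slack, so the tables may be replaced by close rational approximations. Exhaustive search then decides membership in time $e^{O(n)}$. ∎

### 5.2 Proof of Theorem 1

Take $R:=\gamma/10$. Assign pairwise independent uniform keys $\omega_1,\dots,\omega_M$ to the messages. A random affine function over a finite field does this with $O(n)$ bits. The decoder returns $j$ if $j$ is the only index with $y\in\mathcal A_{\omega_j}$, and returns $1$ otherwise.

Given $\mathcal D$, let $x^j$ be the first word of $\mathcal D\cap\mathcal G_{\omega_j}$. By (c), all these words exist except with probability $Me^{-\gamma n}$. For $j'\ne j$, the key $\omega_{j'}$ is independent of $Y(x^j)$. So by (a),
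$$\sum_{j\ne j'}\mathbb P\big(Y(x^j)\in\mathcal A_{\omega_{j'}}\mid\text{keys}\big)$$
has mean at most $M^2e^{-\gamma n}$. By Markov's inequality, it is at most $e^{-2Rn}$ except with probability $M^2e^{(2R-\gamma)n}$. Together with (b), this proves the theorem. ∎

### 5.3 Proof of Theorem 2

Cut the $n$ positions into chunks of length $b:=\lceil C_3\log n\rceil$ and a remainder, where $C_3$ is a large constant. Apply Proposition 2 at length $b$, with $\alpha/4$ in place of $\alpha$.

*Step 1: One chunk.* As in other distribution-preserving watermarks (see [13]), we couple the key with the source. Let $\Lambda'$ be any law on $\mathcal X^b$. Call $x$ *light* if $\Lambda'(x)\le e^{-\alpha b/2}$. Join each key $\omega$ to the light words of $\mathcal G_\omega$.

A set of fewer than $e^{\alpha b/4}$ light words has mass at most $e^{-\alpha b/4}$. By (c), every larger set is joined to all but a fraction $e^{-\gamma b}$ of the keys. The max-flow min-cut theorem therefore gives a coupling of a uniform key $\omega$ and a word $x$ with law $\Lambda'$ such that
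$$\mathbb P(x\text{ is light and }x\notin\mathcal G_\omega)\le e^{-\alpha b/4}+e^{-\gamma b}.\tag{5.4}$$
The flow network has size $e^{O(b)}=n^{O(1)}$.

*Step 2: Encoding.* Encode the message by a Reed–Solomon code of length $\lfloor n/b\rfloor$ and dimension
$$k:=\Big\lfloor\frac{\alpha n}{4b\log\#\mathcal X}\Big\rfloor-1$$
over a field of size between $n$ and $2n$. This carries $\Omega(n)$ bits. Let $(s_i)$ be the codeword.

For each chunk $i$ and field element $s$, take a uniform key $\omega_{i,s}$. Make these keys pairwise independent within a chunk and independent between chunks. This uses $O(n)$ bits in total.

Generate the chunks in order. For chunk $i$, let $\Lambda'$ be its conditional law given the preceding chunks. Sample the chunk from the coupling (5.4), conditionally on $\omega=\omega_{i,s_i}$. Sample the remainder from the source. Since $\omega_{i,s_i}$ is uniform and independent of the preceding chunks, $X$ has law $\Lambda$.

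*Step 3: Decoding.* For each pair $(i,s)$, the decoder checks whether some subword of the output lies in $\mathcal A_{\omega_{i,s}}$. It then interpolates the codeword from the accepted pairs. This takes polynomial time.

If $s\ne s_i$, then $\omega_{i,s}$ is independent of the output. By (a), a wrong pair is accepted with probability $O(n^4e^{-\gamma b})$. By (5.4) and (b), the correct pair is accepted for every light chunk, except with probability $ne^{-\Omega(b)}$.

Except with probability $n(\#\mathcal X)^{-b}$, every chunk and the remainder have conditional probability at least $(\#\mathcal X)^{-2b}$. The chunks that are not light contribute at most $\alpha n/2$ to $-\log\Lambda(X)$. So if $\Lambda(X)\le e^{-\alpha n}$, at least $k$ chunks are light, and interpolation recovers the message. For $C_3$ large, the exceptional probabilities sum to at most $1/n$. ∎

## References

1. R. Ahlswede and G. Dueck, Every bad code has a good subcode: a local converse to the coding theorem, *Z. Wahrsch. verw. Gebiete* 34 (1976), 179–182.
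2. N. Anari, C. Daskalakis, W. Maass, C. Papadimitriou, A. Saberi and S. Vempala, Smoothed analysis of discrete tensor decomposition and assemblies of neurons, *NeurIPS* (2018).
3. L. Babai, On Lovász' lattice reduction and the nearest lattice point problem, *Combinatorica* 6 (1986), 1–13.
4. A. Burudgunte, P. Valiant and H. Wang, Quasipolynomial trace reconstruction, arXiv:2607.04073.
5. X. Chen, A. De, C. H. Lee, R. Servedio and S. Sinha, Polynomial-time trace reconstruction in the smoothed complexity model, *SODA* (2021).
6. M. Christ, N. Golowich, S. Gunn, A. Moitra and D. Wichs, Improved pseudorandom codes from permuted puzzles, arXiv:2512.08918.
7. M. Christ and S. Gunn, Pseudorandom error-correcting codes, *CRYPTO* (2024).
8. I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press (2011).
9. A. De, R. O'Donnell and R. Servedio, Optimal mean-based algorithms for trace reconstruction, *STOC* (2017).
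10. R. L. Dobrushin, Shannon's theorems for channels with synchronization errors, *Problemy Peredachi Informatsii* 3(4) (1967), 18–36.
11. T. Downarowicz, *Entropy in Dynamical Systems*, Cambridge University Press (2011).
12. G. Ganesan, Achieving positive rates with predetermined dictionaries, arXiv:2012.10897.
13. A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar and F. P. Calmon, ArcMark: distortion-free multi-byte LLM watermark via optimal transport, arXiv:2602.07235.
14. R. Jeong and F. Pernice, The random subsequence model and uniform codes for the deletion channel, arXiv:2604.07234.
15. R. Kuditipudi, J. Thickstun, T. Hashimoto and P. Liang, Robust distortion-free watermarks for language models, *Trans. Mach. Learn. Res.* (2024).
16. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer (1991).
17. F. Nazarov and Y. Peres, Trace reconstruction with $\exp(O(n^{1/3}))$ samples, *STOC* (2017).
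18. F. Pernice, B. Isik and T. Weissman, Mutual information upper bounds for uniform inputs through the deletion channel, *IEEE Trans. Inform. Theory* 70 (2024).
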